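\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathbb{V}}
\def\cH{\mathcal{H}}
\def\one{\mathbf{1}}
\def\db{\bar\delta}
\def\wt{\widetilde}
\def\wh{\widehat}

\title{Sharper Model-Agnostic Guarantees and Minimax Rates\\ for Conditional Incremental Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional incremental effects describe how the consequences of multiplying the odds of treatment vary across subgroups, and they are identified without positivity. Existing estimators have a remainder that is a product of $L_2$ nuisance errors and includes the squared error of the propensity score. We show that each of these errors can be replaced by a weaker norm, which discounts whatever can be approximated in a reproducing kernel Hilbert space at penalty level $(\log n)/n$. The guarantee holds for arbitrary initial estimators, every bounded kernel and every covariate distribution, and it is uniform over a compact range of interventions. For equally smooth H\"older nuisance functions in dimension $d$, it lowers the smoothness needed for efficient estimation of a projection from $d/2$ to $d/4$. We also prove lower bounds. They show that this threshold is sharp, that the penalty level is optimal up to logarithms, and that our nonparametric estimator attains the pointwise minimax rate, up to logarithms, for effects conditional on a strict subset of the covariates. This rate has three regimes.
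\end{abstract}

\section{Introduction}\label{sec:intro}

Many policies make a treatment more or less likely without assigning it to anyone. Incremental interventions represent such policies by multiplying each subject's odds of treatment by a factor $\delta$ \cite{kennedy2019}. Their effects remain identified when some subjects are always or never treated. To study who gains from such a policy, McClean, Branson and Kennedy \cite{mbk} introduced conditional incremental effects and two estimators for them. The Projection-Learner targets the best approximation to the effect in a working model, and the I-DR-Learner targets the effect itself. Both regress estimated influence function values on the covariates of interest. A related pseudo-outcome regression appears in \cite{huang}.

\medskip

The main guarantee in \cite{mbk} is model-agnostic. If $\wh\pi$ estimates the propensity score and $\wh\mu$ the outcome regressions, then their Theorem 1 gives the Projection-Learner the remainder
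\begin{equation}\label{eq:old}
R_n=\|\wh\pi-\pi\|\,\big(\|\wh\pi-\pi\|+\|\wh\mu-\mu\|\big),
\end{equation}
and their Theorem 2 gives the I-DR-Learner a locally smoothed version of the same product. Efficiency therefore asks for a propensity score error of smaller order than $n^{-1/4}$, however well the outcome is modeled. For a H\"older propensity score in $d$ dimensions, this means more than $d/2$ derivatives.

\medskip

For other estimands, such products are known to be optimal when only $L_2$ error bounds are available \cite{bkw}, and improvable under further structure. One route uses higher-order influence functions \cite{robins2008,liu2017}, which also underlie the minimax theory for the conditional average treatment effect \cite{kbrw,houli}. A second route, on which we build, undersmooths the nuisance estimators and trains them on separate folds \cite{neweyrobins,kennedy2023,fisher,dcdr}. These guarantees typically rely on a covariate density bounded away from zero or on a well-conditioned basis. Among recent black-box refinements, \cite{gu} removes first-order stochastic errors for linear functionals by balancing, and \cite{cs} adds a kernel-weighted correction, with a ridge kernel as one option. The preprint \cite{hodd} treats nonlinear functionals of a regression, with a bias that contains both an approximation error and a Gram matrix error. We are not aware of an improvement on \eqref{eq:old} for conditional incremental effects, which are nonlinear in the propensity score, that is free of conditions on the design and on positivity.

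\subsection{Contribution and Structure}

Our main result, Theorem \ref{thm:main}, gives such an improvement. Take any initial estimators and any bounded kernel, with reproducing kernel Hilbert space $\cH$. We construct pseudo-outcomes for which \eqref{eq:old} holds with each $L_2$ norm replaced by
\begin{equation}\label{eq:intro}
\|f\|_\lambda=\inf_{F\in\cH}\big\{\|f-F\|^2+\lambda\|F\|_\cH^2\big\}^{1/2},\qquad \lambda=\frac{\log n}{n}.
\end{equation}
Choosing $F=0$ shows that this norm never exceeds $\|f\|$. It can tend to zero polynomially fast even when the initial estimators are inconsistent. The theorem needs no assumption on the eigenvalues or eigenfunctions of the kernel. It sharpens the guarantees for both learners of \cite{mbk}, and also for their summary of effect heterogeneity.

\medskip

Our second contribution is to show how little room remains. Proposition \ref{prop:sharp} shows that $\lambda$ cannot be taken of smaller order than $1/(n\log^2n)$. Theorem \ref{thm:minimax} finds the pointwise minimax exponent in H\"older models where the distribution of the covariates that are averaged out is unrestricted.

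\medskip

Section \ref{sec:setup} reviews the estimands. Section \ref{sec:est} presents the estimators and their guarantees, Section \ref{sec:minimax} studies optimality, and Section \ref{sec:disc} discusses what is left open. All proofs are in the appendix.

\subsection{Notation}

Sample averages are written $\P_n$, and $\V$ denotes variance. The relation $a\lesssim b$ means that $a/b$ is bounded by a constant, and $a\asymp b$ that this holds in both directions. A function on a cube is $s$-smooth if its partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by a fixed constant, and those of order $\lceil s\rceil-1$ are H\"older continuous with that constant and exponent $s+1-\lceil s\rceil$. A \emph{bounded kernel} is a measurable positive semidefinite function $\kappa$ with $\kappa(x,x)\le1$ whose Hilbert space $\cH$ is separable.

\section{Estimands and Influence Functions}\label{sec:setup}

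The data are independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb R^d$, a binary treatment $A$ and an outcome $Y$. Let $\pi(x)=\P(A=1\mid X=x)$ and $\mu_a(x)=\E(Y\mid A=a,X=x)$, and let $V$ be a subvector of $X$. We use two assumptions.

\begin{assumption}\label{as:id}
\textbf{(Identification)} The potential outcomes satisfy $Y=Y^A$, and each $Y^a$ is independent of $A$ given $X$.
\end{assumption}

\begin{assumption}\label{as:y}
\textbf{(Outcome tails)} We have $|\mu_0|,|\mu_1|\le1$, and $\E[e^{u\{Y-\mu_A(X)\}}\mid X,A]\le e^{u^2/2}$ for all real $u$.
\end{assumption}

The first assumption only supplies the causal interpretation. The second holds, after rescaling, for any bounded outcome. Where one treatment level has probability zero, any version of $\mu_a$ bounded by one may be used.

\medskip

Fix $\db\ge2$ and consider $\delta\in[1/\db,\db]$. Define
\[
w_\delta(p)=1+(\delta-1)p,\qquad w=w_\delta(\pi),\qquad W=w_\delta(A),\qquad b=\mu_0+\frac{\delta\pi}{w}(\mu_1-\mu_0).
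\]
By Propositions 1 and 2 of \cite{mbk}, the conditional incremental effect (CIE), contrast effect (CICE) and derivative effect (CIDE) are
\begin{align*}
\text{CIE: }&\ \tau_{cie}(v;\delta)=\E\{b(X;\delta)\mid V=v\},\\
\text{CICE: }&\ \tau_{cice}(v;\delta_u,\delta_l)=\tau_{cie}(v;\delta_u)-\tau_{cie}(v;\delta_l),\\
\text{CIDE: }&\ \tau_{cide}(v;\delta)=\partial_\delta\,\tau_{cie}(v;\delta).
\end{align*}
The un-centered efficient influence function of the average incremental effect \cite{kennedy2019} can be rearranged as
\begin{equation}\label{eq:xi}
\xi(Z;\delta)=b+\frac{W}{w}(Y-b),
\end{equation}
because $W(\mu_A-b)=\delta(A-\pi)(\mu_1-\mu_0)/w$. This is the mixed bias form of \cite{robins2008,rotnitzky}, in the pair $(1/w,b)$. Its difference at two values of $\delta$ and its derivative in $\delta$ are the influence functions used in \cite{mbk} for the CICE and the CIDE. When a statement covers all three effects, we write $\tau$ for the effect and $\xi$ for its influence function. In each case $\E(\xi\mid V)=\tau(V)$.

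\section{Estimation with refitted pseudo-outcomes}\label{sec:est}

We correct the initial estimators by ridge regression with a very small penalty. The resulting fits have little bias but a great deal of noise. Noise averages out when it enters linearly, but it creates bias when it is passed through the nonlinear map $p\mapsto p/w_\delta(p)$. We therefore expand this map as a geometric series and put an independent fit in each factor. This way of estimating a reciprocal comes from the Monte Carlo literature \cite{booth}.

\medskip

The construction uses an envelope $\chi:\mathbb R^d\to[0,1]$ with $\E\chi(X)>0$, which marks the observations that matter to the second stage. We take $\chi\equiv1$ for a projection, and the indicator of a window for a local smoother. Set
\[
c_0=\frac1{2\db^2},\qquad \Lambda=16\db^4\log n,\qquad J=\lceil8\db^2\log n\rceil .
\]

\begin{algorithm}\label{alg} \emph{(Refitted pseudo-outcomes)} Let $D_0,D_1,D_2$ be independent samples of size $n$.
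\begin{enumerate}
\item Using $D_0$, construct initial estimators $\wh\pi,\wh\mu_0,\wh\mu_1$ with values in $[-1,1]$, and choose a bounded kernel $\kappa$.
\item From $D_1$, form disjoint folds $I_0$ of size $\lfloor n/3\rfloor$ and $I_j,I_j'$ of size $\lfloor n/\{3j(j+1)\}\rfloor$, for $1\le j\le J$.
\item For each $j\ge1$, minimize
\[
\sum_{i\in I_j}\chi(X_i)\{A_i-\wh\pi(X_i)-F(X_i)\}^2+\Lambda\|F\|_\cH^2
\]
over $F\in\cH$, and let $\wt\pi_j$ be $\wh\pi+F$ truncated to $[-c_0,1+c_0]$. Obtain $\wt\pi_j'$ from $I_j'$ in the same way. Obtain $\wt\mu_a$ likewise from the observations in $I_0$ with $A=a$, using the residuals $Y-\wh\mu_a(X)$ and truncating to $[-2,2]$.
\item Define
\[
T=\frac1{2\db}\sum_{j=1}^J\wt\pi_j\prod_{k<j}\Big\{1-\frac{w_\delta(\wt\pi_k)}{2\db}\Big\},
\]
and define $T'$ by the same formula with the fits $\wt\pi_j'$.
\item On $D_2$, compute
\[
\wt b=\wt\mu_0+\delta T'(\wt\mu_1-\wt\mu_0),\qquad \Omega=1-(\delta-1)T,\qquad \wt\xi(Z;\delta)=\wt b+\Omega W(Y-\wt b).
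\]
For the CICE or the CIDE, take the difference or the derivative of $\wt\xi$ in $\delta$.
\end{enumerate}
\end{algorithm}

Here $T$ and $T'$ estimate $\pi/w$, and $\Omega$ estimates $1/w$. The regressions do not involve $\delta$, and $\wt\xi$ is a polynomial in $\delta$, so one set of fits serves the whole curve.

\medskip

To state the guarantee, let $n_\chi=n\E\chi(X)$ be the effective sample size, and let $P_\chi$ be the distribution of $X$ reweighted by $\chi/\E\chi(X)$. For a weight function $\omega$ with values in $[0,1]$, we localize \eqref{eq:intro} as
\[
\|f\|_{\lambda,\omega}^2=\inf_{F\in\cH}\Big\{\int\omega\,(f-F)^2\,dP_\chi+\lambda\|F\|_\cH^2\Big\},\qquad\lambda=\frac{\log n}{n_\chi}.
\]
The errors that matter are then
\[
\epsilon_\pi=\|\wh\pi-\pi\|_{\lambda,1},\qquad
\epsilon_\mu=\|\wh\mu_1-\mu_1\|_{\lambda,\pi}+\|\wh\mu_0-\mu_0\|_{\lambda,1-\pi},
\]
and we write
\[
\wt R_n=\epsilon_\pi(\epsilon_\pi+\epsilon_\mu),\qquad \sigma_n=\epsilon_\pi+\epsilon_\mu+(\log n)^{-1/2}.
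\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:id} and \ref{as:y}, there is a constant $C$, depending only on $\db$, such that the following holds for $n\ge C$. Write $D_2=\{Z_1,\dots,Z_n\}$, and let $\ell_1,\dots,\ell_n$ be any functions of $(X_1,\dots,X_n)$ with $|\ell_i|\le\chi(X_i)/n_\chi$. Then, for each of the three effects,
\[
\E\bigg[\sup_{\delta}\Big|\sum_{i=1}^n\ell_i\big\{\wt\xi(Z_i;\delta)-\xi(Z_i;\delta)\big\}\Big|\ \bigg|\ D_0\bigg]\le C\Big(\wt R_n+\frac{\sigma_n}{\sqrt{n_\chi}}\Big).
\]
The supremum is over $\delta\in[1/\db,\db]$, or over pairs of such values for the CICE.
\end{theorem}

Theorem \ref{thm:main} compares any bounded linear summary of the pseudo-outcomes with its oracle version. The second term is $o(n_\chi^{-1/2})$ as soon as $\epsilon_\pi+\epsilon_\mu\to0$, so the remainder is $\wt R_n$. For every kernel, $\wt R_n\lesssim R_n$ when the norms in \eqref{eq:old} are taken in $L_2(P_\chi)$. To see the gain, expand an initial error in the eigenfunctions of the kernel. The squared coefficient belonging to an eigenvalue $\lambda_k$ is multiplied by $\lambda/(\lambda+\lambda_k)$, and there is no charge for the number of directions that are discounted. For example, if $\wh\pi-\pi\in\cH$ and $\chi\equiv1$, then $\epsilon_\pi^2\le\|\wh\pi-\pi\|_\cH^2(\log n)/n$, whether or not $\wh\pi$ is consistent. In addition, each outcome regression needs to be accurate only where its treatment level occurs.

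\subsection{The refitted Projection-Learner}

Let $g(v;\theta)$ be a finite-dimensional working model with gradient $\nabla g$ in $\theta$, and let $\theta^*$ be an interior minimizer of $\E\{\tau(V)-g(V;\theta)\}^2$. We run Algorithm \ref{alg} with $\chi\equiv1$ and let $\wt\theta$ solve $\P_n[\nabla g(V;\theta)\{\wt\xi-g(V;\theta)\}]=0$ on $D_2$.

\begin{corollary}\label{cor:proj}
Suppose Assumptions \ref{as:id} and \ref{as:y} hold. Suppose that, near $\theta^*$, the function $g$ and its first two derivatives in $\theta$ are uniformly bounded and continuous in $\theta$, and that the derivative $M$ of $\E[\nabla g(V;\theta)\{\tau(V)-g(V;\theta)\}]$ at $\theta^*$ is nonsingular. If $\wt\theta$ is consistent and $\epsilon_\pi+\epsilon_\mu=o_\P(1)$, then
\[
\wt\theta-\theta^*=-M^{-1}\P_n\big[\nabla g(V;\theta^*)\{\xi-g(V;\theta^*)\}\big]+O_\P(\wt R_n)+o_\P(n^{-1/2}).
\]
\end{corollary}

This is the expansion in Theorem 1 of \cite{mbk}, with $\wt R_n$ in place of $R_n$. If $\wt R_n=o_\P(n^{-1/2})$, the estimator has the efficient influence function. Rotating the three samples and averaging then gives full-sample efficiency.

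\medskip

A single kernel can serve many resolutions at once. Given bounded kernels $\kappa_0,\kappa_1,\dots$, we use
\begin{equation}\label{eq:mix}
\kappa(x,x')=\frac16\sum_{\wh f\in\{\wh\pi,\wh\mu_0,\wh\mu_1\}}\wh f(x)\wh f(x')+\sum_{l\ge0}\frac{\kappa_l(x,x')}{2(l+1)(l+2)}.
\end{equation}
The first sum lets the refit undo a poor initial estimator at negligible cost.

\begin{proposition}\label{prop:width}
Let $E_0\subseteq E_1\subseteq\cdots$ be linear spaces of bounded measurable functions with $\dim E_l\lesssim2^l$. There are kernels $\kappa_l$, depending only on these spaces, with the following property. If the sup-norm distance from $\pi$ to $E_l$ is $O(2^{-la_\pi})$ and those from $\mu_0,\mu_1$ are $O(2^{-la_\mu})$, for some $a_\pi,a_\mu>0$, then with $\chi\equiv1$ and the kernel \eqref{eq:mix},
\[
\epsilon_\pi\lesssim n^{-\min(a_\pi,1/2)}\log^2n,\qquad \epsilon_\mu\lesssim n^{-\min(a_\mu,1/2)}\log^2n .
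\]
In particular, $\wt R_n=o(n^{-1/2})$ whenever $a_\pi+\min(a_\pi,a_\mu)>1/2$.
\end{proposition}

The proposition holds for all initial estimators and all covariate distributions, and the exponents need not be known. If $\pi$ is $\alpha$-smooth and $\mu_0,\mu_1$ are $\beta$-smooth on $[0,1]^d$, piecewise polynomials give $a_\pi=\alpha/d$ and $a_\mu=\beta/d$. The learner is then efficient when
\begin{equation}\label{eq:t}
t:=\alpha+\min(\alpha,\beta)>d/2 .
\end{equation}
For $\alpha=\beta$ this is $\alpha>d/4$, whereas \eqref{eq:old} with minimax nuisance estimators requires $\alpha>d/2$. The proposition also covers additive and anisotropic classes. With hyperbolic cross spaces \cite{dtu}, it gives a dimension-free condition for classes of mixed smoothness.

\subsection{The refitted I-DR-Learner}

To estimate $\tau$ at a point $v_0$, we apply a linear smoother with weights $\ell_i=\ell_i(v_0;V_1,\dots,V_n)$. Let $\wt\tau(v_0)=\sum_i\ell_i\wt\xi(Z_i)$, and let $\tau^\circ(v_0)=\sum_i\ell_i\xi(Z_i)$ be the oracle.

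\begin{corollary}\label{cor:idr}
Under Assumptions \ref{as:id} and \ref{as:y}, suppose that $|\ell_i|\lesssim\chi(X_i)/n_\chi$ for all $i$ with probability tending to one, and that $\epsilon_\pi+\epsilon_\mu=o_\P(1)$. Then, uniformly in $\delta\in[1/\db,\db]$,
\[
\wt\tau(v_0)-\tau^\circ(v_0)=O_\P(\wt R_n)+o_\P(n_\chi^{-1/2}).
\]
\end{corollary}

For local polynomials, $n_\chi^{-1/2}$ is the usual order of the oracle's standard error. The Cauchy--Schwarz bound on the smoothed bias in Theorem 2 of \cite{mbk} is a product of local $L_2$ errors. Corollary \ref{cor:idr} replaces each factor by its weaker counterpart.

\subsection{The variance of the CIDE}

The same pseudo-outcomes improve estimation of $\V\{\dot b(X)\}$, the heterogeneity summary in Theorem 3 of \cite{mbk}. A dot denotes the derivative in $\delta$. Run Algorithm \ref{alg} with $\chi\equiv1$ on two independent copies of $D_1$, and write $\dot b_k$ and $\dot\xi_k$ for the derivatives of $\wt b$ and $\wt\xi$ in run $k$. Define
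\[
\wt\psi=\P_n\big(\dot b_1\dot\xi_2+\dot b_2\dot\xi_1-\dot b_1\dot b_2\big)-\big(\P_n\dot\xi_1\big)^2 .
\]

\begin{corollary}\label{cor:var}
Under Assumptions \ref{as:id} and \ref{as:y}, if $\epsilon_\pi+\epsilon_\mu=o_\P(n^{-1/4})$, then
\[
\wt\psi-\V(\dot b)=(\P_n-\P)\big\{2\dot b\,\dot\xi-\dot b^2-2\E(\dot b)\,\dot\xi\big\}+o_\P(n^{-1/2}).
\]
\end{corollary}

The earlier result asks for this rate in $L_2$. The factor 2 on the last term comes from the delta method, and is absent from the variance displayed there.

\section{Minimax optimality}\label{sec:minimax}

In this section $\tau$ is the CIE at a fixed $\delta\ne1$, the CICE at fixed $\delta_u\ne\delta_l$, or the CIDE at any fixed $\delta$. We exclude the CIE at $\delta=1$ because it is the ordinary regression $\E(Y\mid V)$. Lower bounds are stated for $n$ observations, and using $3n$ changes only the constants.

\subsection{Sharpness of the model-agnostic guarantee}

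We first consider the average effect $\psi=\E\tau(V)$, which is the projection of $\tau$ onto the constants.

\begin{proposition}\label{prop:sharp}
Let $X$ take values in the positive integers and let $\chi\equiv1$. There are constant initial estimators for which the following statements hold among distributions satisfying Assumption \ref{as:y}.
\begin{enumerate}
\item[(a)] For every bounded kernel and all sufficiently small $e_\pi,e_\mu>0$, the minimax absolute error for $\psi$ over $\{\epsilon_\pi\le e_\pi,\ \epsilon_\mu\le e_\mu\}$ is at least a constant times $e_\pi(e_\pi+e_\mu)$.
\item[(b)] Let $\kappa(x,x')=\one(x=x')$, and redefine $\epsilon_\pi,\epsilon_\mu$ using any $\lambda=o\{1/(n\log^2n)\}$. Then no estimator satisfies $\E|\wh\psi-\psi|\lesssim\epsilon_\pi(\epsilon_\pi+\epsilon_\mu)+n^{-1/2}$ uniformly over distributions and $n$.
\end{enumerate}
\end{proposition}

Part (a) is the analog for incremental effects of the structure-agnostic bounds in \cite{bkw}. It shows that both terms of $\wt R_n$ are needed. Part (b) shows that the penalty level in Theorem \ref{thm:main} is within a factor of order $\log^3n$ of the smallest possible.

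\subsection{Rates under H\"older smoothness}

Let $X=(V,U)\in[0,1]^{d_1}\times[0,1]^{d_2}$, where $d_1,d_2\ge1$ and $d=d_1+d_2$. Let $\mathcal P$ be the set of distributions satisfying Assumption \ref{as:y} for which $V$ has a density between $1/2$ and $2$, $\pi$ is $\alpha$-smooth, $\mu_0$ and $\mu_1$ are $\beta$-smooth, and $\tau$ is $\gamma$-smooth. Nothing further is assumed about the distribution of $U$ given $V$, and positivity may fail. With $t$ as in \eqref{eq:t}, define $r$ by
\begin{equation}\label{eq:r}
\frac1r=\max\Big\{2+\frac{d_1}\gamma,\ \ \frac dt,\ \ \frac{d_2}t+\frac{d_1}\gamma\Big\}.
\end{equation}

Fix $v_0\in(0,1)^{d_1}$, and put $h=n^{-r/\gamma}$ and $\chi(x)=\one(\|v-v_0\|_\infty\le h)$. In \eqref{eq:mix}, take $\kappa_l(x,x')=\exp(\langle y,y'\rangle-d)$ when $x$ and $x'$ lie in the same dyadic cube of side $2^{-l}$, where $y,y'\in[0,1]^d$ are their rescaled coordinates in that cube. Otherwise take $\kappa_l(x,x')=0$. The second stage is local polynomial regression of degree $\lceil\gamma\rceil-1$ with weights $\chi(X_i)$. We truncate both the learner and its oracle to $[-\db,\db]$, which contains the range of $\tau$.

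\begin{theorem}\label{thm:minimax}
Let $\alpha,\beta,\gamma>0$.
\begin{enumerate}
\item[(a)] The refitted I-DR-Learner just described satisfies
\[
\frac{n^{-r}}{\log^3n}\ \lesssim\ \inf_{\wh\tau}\sup_{\mathcal P}\E|\wh\tau-\tau(v_0)|\ \le\ \sup_{\mathcal P}\E|\wt\tau(v_0)-\tau(v_0)|\ \lesssim\ n^{-r}\log^4n .
\]
\item[(b)] If
\begin{equation}\label{eq:thr}
t>\max\Big\{\frac{\gamma d}{2\gamma+d_1},\ \frac{d_2}2\Big\},
\end{equation}
then $r=\gamma/(2\gamma+d_1)$, both logarithms can be removed, and $\sup_{\mathcal P}\E|\wt\tau(v_0)-\tau^\circ(v_0)|=o(n^{-r})$. If the reverse strict inequality holds, no estimator attains the oracle rate $n^{-\gamma/(2\gamma+d_1)}$.
\item[(c)] On the submodel of $\mathcal P$ where $\tau$ is constant, the minimax error is at least a constant times $n^{-t/d}/\log^3n$.
\end{enumerate}
The lower bounds remain valid if $Y$ is binary, $1/4\le\pi\le3/4$, and $X$ has a density bounded by a sufficiently large constant.
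\end{theorem}

The first term in \eqref{eq:r} is the cost of regression on $V$. The second arises because the nuisance functions cannot be resolved below the spacing $n^{-1/d}$ of the data. The third arises because subjects with $V$ near $v_0$ may have values of $U$ that are seen nowhere else, so that adjustment must rely on those subjects alone. It dominates when $\gamma<t<d_2/2$.

\medskip

As an example, take $d=6$, $d_1=1$, $\gamma=3$ and $\alpha=\beta$. Even if the nuisance functions can be estimated at the usual pointwise rate $n^{-\alpha/(2\alpha+d)}$, Theorem 2 of \cite{mbk} gives oracle efficiency for $\alpha>9/4$. Condition \eqref{eq:thr} is $\alpha>9/7$. For the Projection-Learner, part (c) shows that the threshold in \eqref{eq:t} is sharp: root-$n$ estimation is impossible for $t<d/2$, even with a correctly specified working model.

\begin{remark}
On a more favorable design, the initial estimators may give a better remainder than the worst case over $\mathcal P$. The same learner then inherits that remainder, since $\wt R_n\lesssim R_n$.
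\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that conditional incremental effects can be estimated accurately when their nuisance functions cannot. What matters is the part of the initial error that a lightly penalized kernel fit is unable to represent. This gives a smaller model-agnostic remainder, and it identifies the smoothness thresholds for parametric and oracle efficiency.

\medskip

The results have limits. Relative to \cite{mbk}, we assume bounded regressions with sub-Gaussian errors, a twice differentiable working model, and a linear second stage for the I-DR-Learner. A logarithmic gap remains in Theorem \ref{thm:minimax} outside the oracle regime, and the behavior exactly at the thresholds is undecided. The pointwise lower bound does not cover $V=X$ or models with a smooth covariate density, where faster rates may be available. Finally, the constants in Algorithm \ref{alg} were chosen to keep the proofs short. They are conservative, and we have not studied finite-sample tuning.

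\appendix

\section{Proofs for results in Section \ref{sec:est}}

We condition on $D_0$ and write $\|\cdot\|$ for the norm of $L_2(P_\chi)$. Through the end of the proof of Theorem \ref{thm:main}, constants depend only on $\db$. The folds $I_j$ and $I_j'$ have \emph{index} $j$, and $I_0$ has index $1$. For large $n$, a fold of index $j$ has size $N\ge n/(12j^2)$.

\subsection{Errors of the refits}

Let $\wt f$ be a refit with target $f$ and initial estimator $\wh f$. Its weight $\omega$ is $1$, $\pi$ or $1-\pi$ according as $f$ is $\pi$, $\mu_1$ or $\mu_0$. We call $u=\omega(\wt f-f)$ its \emph{weighted error}, and we put $\epsilon=\|\wh f-f\|_{\lambda,\omega}$.

\begin{lemma}\label{lem:one}
For a refit from a fold of index $j$, we can write $u=\omega\zeta+e$, where $\zeta$ and $e$ depend only on that fold and
\[
\E\|e\|^2\lesssim j^2(\epsilon+n^{-1})^2,\qquad \E\|\zeta\|^2\lesssim\frac1{\log n},\qquad
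\E\Big|\int H\omega\zeta\,dP_\chi\Big|^2\lesssim\frac{j^2\|H\|^2}{n_\chi}
\]
for every nonrandom complex $H\in L_2(P_\chi)$.
\end{lemma}

\begin{proof}
Let $O_i\in[0,1]$ be the weight of observation $i$ in the regression, that is, $\chi(X_i)$ or $\chi(X_i)\one(A_i=a)$. Let $\varepsilon_i$ be $A_i-\pi(X_i)$ or $Y_i-\mu_{A_i}(X_i)$, respectively. Put $\Delta=f-\wh f$ and
\[
\Phi_i=O_i^{1/2}\kappa(X_i,\cdot),\qquad S=\sum_{i\le N}\Phi_i\otimes\Phi_i,\qquad \Sigma=\E(\Phi_1\otimes\Phi_1),\qquad d\nu=\frac{n_\chi}{n}\,\omega\,dP_\chi .
\]
Then $\|\Phi_i\|_\cH\le1$ and $\langle F,\Sigma F\rangle=\int F^2d\nu$. By linearity, the ridge solution is $\bar F+\zeta$, where $\bar F$ is the fit to the noiseless responses $\Delta(X_i)$ and
\[
\zeta=(S+\Lambda)^{-1}\sum_iO_i^{1/2}\varepsilon_i\Phi_i .
\]

\emph{The noiseless fit.} We use the leave-one-out argument of \cite{zhang,mourtada}. Add an independent observation. Let $\bar F_+$ be the noiseless fit to all $N+1$ points, and let a subscript $-i$ denote deletion of point $i$. The normal equations give
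\[
(\Delta-\bar F_{-i})(X_i)=\big\{1+\langle\Phi_i,(S_{-i}+\Lambda)^{-1}\Phi_i\rangle\big\}(\Delta-\bar F_+)(X_i),
\]
and the factor in braces is at most $2$. By exchangeability and the optimality of $\bar F_+$, for every fixed $F\in\cH$,
\[
\E\int(\Delta-\bar F)^2d\nu\le\frac4{N+1}\E\sum_{i\le N+1}O_i(\Delta-\bar F_+)^2(X_i)\le4\Big\{\int(\Delta-F)^2d\nu+\frac\Lambda N\|F\|_\cH^2\Big\}.
\]
Multiplying by $n/n_\chi$ and using $n\Lambda/(Nn_\chi)\lesssim j^2\lambda$, we obtain
\begin{equation}\label{eq:noiseless}
\E\int\omega(\Delta-\bar F)^2dP_\chi\lesssim j^2\epsilon^2 .
\end{equation}

\emph{The noise at a point.} Given the pairs $(X_i,O_i)$, the $\varepsilon_i$ are independent, centered and sub-Gaussian with variance proxy $1$. Hence, for $F\in\cH$, the variable $\langle F,\zeta\rangle$ is conditionally sub-Gaussian with variance proxy at most
\begin{equation}\label{eq:proxy}
\langle F,(S+\Lambda)^{-1}S(S+\Lambda)^{-1}F\rangle\le\langle F,(S+\Lambda)^{-1}F\rangle .
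\end{equation}
For $F=\kappa(x,\cdot)$ this is at most $1/\Lambda$. This proves the second claim. Integrating the tail bound also gives
\[
\E(|\zeta(x)|-c_0)_+^2\le(4/\Lambda)e^{-c_0^2\Lambda/2}\le n^{-2}.
\]
Before truncation the refit equals $f+\zeta+(\bar F-\Delta)$. Truncation is $1$-Lipschitz, and its interval contains $[f-c_0,f+c_0]$. Therefore $e=u-\omega\zeta$ satisfies $|e|\le\omega|\bar F-\Delta|+(|\zeta|-c_0)_+$. The first claim follows from \eqref{eq:noiseless} and $\omega^2\le\omega$.

\emph{Averages of the noise.} We add one observation at a time, in the spirit of the resolvent arguments in \cite{sv}. If an operator $G\succeq I$ is independent of $\Phi_k$, the Sherman--Morrison formula and the inequality $(1+x)^{-1}\ge1-x$ give
\[
\E\{(G+\Phi_k\otimes\Phi_k)^{-1}\mid G\}\preceq G^{-1}-\tfrac12G^{-1}\Sigma G^{-1}\preceq(G+\Sigma/2)^{-1}.
\]
Applying this with $G=\Lambda+\sum_{i<k}\Phi_i\otimes\Phi_i+(N-k)\Sigma/2$ for $k=N,\dots,1$ yields
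\begin{equation}\label{eq:res}
\E(S+\Lambda)^{-1}\preceq(N\Sigma/2+\Lambda)^{-1}.
\end{equation}
For real $H$, let $F=\int H(x)\kappa(x,\cdot)\,d\nu(x)$ and $F_1=(N\Sigma/2+\Lambda)^{-1}F$. Then
\[
\langle F,F_1\rangle^2=\Big(\int HF_1\,d\nu\Big)^2\le\langle F_1,\Sigma F_1\rangle\int H^2d\nu\le\frac2N\langle F,F_1\rangle\int H^2d\nu .
\]
With \eqref{eq:proxy} and \eqref{eq:res}, this gives $\E(\int H\zeta\,d\nu)^2\le(2/N)\int H^2d\nu$. Multiplying by $(n/n_\chi)^2$ proves the third claim. For complex $H$, treat the real and imaginary parts separately.
\end{proof}

In particular, $(\E\|u\|^2)^{1/2}\lesssim j\sigma_n$. The next lemma shows that products of errors from different folds are much smaller than this bound suggests.

\begin{lemma}\label{lem:pair}
Let $u,u'$ be weighted errors from distinct folds of indices $j,k$, with corresponding $\epsilon,\epsilon'$. Let $H$ be a complex function with $|H|\le1$ that depends only on the other folds. Then
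\[
\Big(\E\Big|\int Huu'\,dP_\chi\Big|^2\Big)^{1/2}\lesssim jk\Big(\epsilon\epsilon'+\frac{\sigma_n}{\sqrt{n_\chi}}\Big).
\]
\end{lemma}

\begin{proof}
Write $uu'=\omega\zeta u'+e\,\omega'\zeta'+ee'$. For the first term, condition on $H$ and $u'$ and apply the third bound of Lemma \ref{lem:one}. Its contribution is at most a constant times $jn_\chi^{-1/2}(\E\|u'\|^2)^{1/2}\lesssim jk\sigma_nn_\chi^{-1/2}$. The second term is handled in the same way, conditioning on $H$ and $e$. By Cauchy--Schwarz and independence, the third contributes at most
\[
(\E\|e\|^2\,\E\|e'\|^2)^{1/2}\lesssim jk(\epsilon\epsilon'+\sigma_n/n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first treat the CIE at a fixed \emph{complex} $\delta$ within distance $1/(8\db)$ of $[1/\db,\db]$. Cauchy's formula will then give the derivative and the supremum.

\medskip

\emph{Step 1: an expansion of $T$.} Let $p\in[-c_0,1+c_0]$. For real $\delta\in[1/\db,\db]$ we have $1/(2\db)\le w_\delta(p)\le2\db$. Moving $\delta$ by at most $1/(8\db)$ moves $w_\delta(p)/(2\db)$ by at most $1/(8\db^2)$. So, for our complex $\delta$,
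\[
\Big|1-\frac{w_\delta(p)}{2\db}\Big|\le\rho:=1-\frac1{8\db^2},\qquad\text{and}\qquad\rho^J\le\frac1n .
\]
It follows that $1/w$, $T$, $T'$, $\Omega$, $b$ and $\wt b$ are uniformly bounded.

Let $\Pi_j=\prod_{k<j}\{1-w_\delta(\wt\pi_k)/(2\db)\}$ and $u_j=\wt\pi_j-\pi$, and define $\Pi_j',u_j'$ similarly. Then $|\Pi_j|\le\rho^{j-1}$, and $\Pi_j$ depends only on $I_1,\dots,I_{j-1}$. Telescoping gives
\[
1=\frac1{2\db}\sum_{j\le J}\Pi_j\,w_\delta(\wt\pi_j)+\Pi_{J+1}.
\]
Multiply this by $\pi$, subtract it from $wT$, and use $pw-\pi w_\delta(p)=p-\pi$. The result is
\begin{equation}\label{eq:T}
wT-\pi=\frac1{2\db}\sum_{j\le J}\Pi_ju_j-\pi\Pi_{J+1}.
\end{equation}
Let $u^{(0)}=(1-\pi)(\wt\mu_0-\mu_0)$ and $u^{(1)}=\pi(\wt\mu_1-\mu_1)$. The same identity for $T'$ gives
\begin{equation}\label{eq:b}
\wt b-b=\frac{u^{(0)}+\delta u^{(1)}}w+\frac{\delta(\wt\mu_1-\wt\mu_0)}w\Big\{\frac1{2\db}\sum_{k\le J}\Pi_k'u_k'-\pi\Pi_{J+1}'\Big\}.
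\end{equation}
By Lemma \ref{lem:one} and $\sum_jj\rho^{j-1}<\infty$, both \eqref{eq:T} and \eqref{eq:b} have expected squared norm $O(\sigma_n^2)$. Now $1-\Omega w=(\delta-1)(wT-\pi)$, and
\[
\wt\xi-\xi=(1-\Omega W)(\wt b-b)+(\Omega-1/w)W(Y-b).
\]
Since $\E(Y^2\mid X)$ is bounded, an observation from $D_2$ satisfies
\begin{equation}\label{eq:l2}
\int\E\big(|\wt\xi-\xi|^2\mid X=x\big)\,dP_\chi(x)\lesssim\sigma_n^2 .
\end{equation}

\emph{Step 2: the conditional bias.} Because $\E(W\mid X)=w$ and $\E(WY\mid X)=wb$,
\[
B(X):=\E(\wt\xi-\xi\mid X,D_1)=(\delta-1)(wT-\pi)(\wt b-b).
\]
Multiply out \eqref{eq:T} and \eqref{eq:b}. The terms containing $\Pi_{J+1}$ or $\Pi_{J+1}'$ sum to $O(1/n)$ uniformly. Up to bounded nonrandom factors, the others are
\[
\Pi_j\cdot u_ju^{(a)}\qquad\text{and}\qquad\Pi_j\Pi_k'(\wt\mu_1-\wt\mu_0)\cdot u_ju_k'.
\]
In each case the two errors come from distinct folds, and the coefficient depends on neither of these folds. The coefficients are bounded by $\rho^{j-1}$ and $4\rho^{j+k-2}$, respectively. Lemma \ref{lem:pair} and Minkowski's inequality therefore give, for every nonrandom $H$ with $|H|\le1$,
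\begin{equation}\label{eq:B}
\Big(\E\Big|\int HB\,dP_\chi\Big|^2\Big)^{1/2}\lesssim\wt R_n+\frac{\sigma_n}{\sqrt{n_\chi}} .
\end{equation}

\emph{Step 3: the second-stage weights.} Let $\Psi(\delta)=\sum_i\ell_i\{\wt\xi(Z_i;\delta)-\xi(Z_i;\delta)\}$. Given $D_1$ and $X_1,\dots,X_n$, the difference $\Psi(\delta)-\sum_i\ell_iB(X_i)$ is a sum of independent centered terms. By \eqref{eq:l2} and $\ell_i^2\le\chi(X_i)/n_\chi^2$, its second moment is $O(\sigma_n^2/n_\chi)$.

It remains to bound $\sum_i\ell_iB(X_i)$, and by taking real and imaginary parts we may suppose that $B$ is real. For each $x$, regard $B(x)$ as an element of the Hilbert space $\mathcal L$ of square integrable functions of $D_1$. The weights do not depend on $D_1$, so
\[
\Big\|\sum_i\ell_iB(X_i)\Big\|_{\mathcal L}\le\frac1{n_\chi}\sup_{\|\Theta\|_{\mathcal L}\le1}\sum_i\big|\langle\Theta,\chi(X_i)B(X_i)\rangle_{\mathcal L}\big| .
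\]
We symmetrize with independent random signs $\varsigma_i$. We then remove the absolute values by the contraction inequality, which says that applying a $1$-Lipschitz map to each summand does not increase the expected supremum of a Rademacher sum \cite[Chapter 4]{lt}. The expectation of the right side is thus at most
\[
\sup_{\|\Theta\|_{\mathcal L}\le1}\int|\langle\Theta,B(x)\rangle_{\mathcal L}|\,dP_\chi(x)+\frac2{n_\chi}\E\Big\|\sum_i\varsigma_i\chi(X_i)B(X_i)\Big\|_{\mathcal L}.
\]
The first term is bounded by \eqref{eq:B}, applied with the nonrandom function $H(x)=\operatorname{sign}\langle\Theta,B(x)\rangle_{\mathcal L}$. The second is at most $2(\E\|B\|^2/n_\chi)^{1/2}\lesssim\sigma_n/\sqrt{n_\chi}$ by \eqref{eq:l2}. Hence
\[
\E|\Psi(\delta)|\lesssim\wt R_n+\sigma_n/\sqrt{n_\chi},
\]
uniformly over the complex values of $\delta$ under consideration.

\medskip

\emph{Step 4: all interventions and all three effects.} Since $|w|$ is bounded away from zero, $\Psi$ is holomorphic on and inside the closed curve $\mathcal C$ at distance $1/(8\db)$ from $[1/\db,\db]$. Cauchy's formula gives
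\[
\sup_{\delta\in[1/\db,\db]}\big\{|\Psi(\delta)|+|\partial_\delta\Psi(\delta)|\big\}\lesssim\int_{\mathcal C}|\Psi(z)|\,|dz| .
\]
Taking expectations proves the theorem for the CIE and the CIDE, and the triangle inequality gives the CICE. The same formula shows that \eqref{eq:l2} holds for all three effects, that $\partial_\delta\wt b$ is bounded, and that $\E\|\partial_\delta(\wt b-b)\|^2\lesssim\sigma_n^2$. \qed

\subsection{Proofs of the corollaries and Proposition \ref{prop:width}}

\begin{proof}[Proof of Corollary \ref{cor:proj}]
The Jacobian of the empirical moment is $\P_n\{\nabla^2g\,(\wt\xi-g)-\nabla g\nabla g^\top\}$. By \eqref{eq:l2}, $\P_n|\wt\xi-\xi|=o_\P(1)$. The uniform law of large numbers then shows that the Jacobian converges in probability to $M$, uniformly on shrinking neighborhoods of $\theta^*$. Integrating it along the segment from $\theta^*$ to $\wt\theta$ gives
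\[
\wt\theta-\theta^*=-\{M+o_\P(1)\}^{-1}\P_n\big[\nabla g(V;\theta^*)\{\wt\xi-g(V;\theta^*)\}\big].
\]
Apply Theorem \ref{thm:main} to each coordinate, with weights proportional to $\nabla g(V_i;\theta^*)/n$. This replaces $\wt\xi$ by $\xi$ at cost $O_\P(\wt R_n)+o_\P(n^{-1/2})$. The resulting average is centered and $O_\P(n^{-1/2})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:idr}]
Multiply the weights by the indicator that their bound holds, rescale by a constant, and apply Theorem \ref{thm:main} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
Each $\dot b_k$ is bounded and independent of the other run. So Theorem \ref{thm:main} lets us replace $\dot\xi_1$ and $\dot\xi_2$ by $\dot\xi$ in $\wt\psi$ at cost $o_\P(n^{-1/2})$. With $\Delta_k=\dot b_k-\dot b$,
\[
(\dot b_1+\dot b_2)\dot\xi-\dot b_1\dot b_2=2\dot b\,\dot\xi-\dot b^2+(\Delta_1+\Delta_2)(\dot\xi-\dot b)-\Delta_1\Delta_2 .
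\]
The $\Delta_k$ are bounded and tend to zero in $L_2$, and $\E(\dot\xi-\dot b\mid X)=0$. By Chebyshev's inequality, the sample average of the last two terms is $-\int\Delta_1\Delta_2\,dP_\chi+o_\P(n^{-1/2})$. Express each $\Delta_k$ by Cauchy's formula and expand it by \eqref{eq:b}. Lemma \ref{lem:pair} applies to each product as in Step 2, and shows that the integral is
\[
O_\P\{(\epsilon_\pi+\epsilon_\mu)^2+\sigma_n/\sqrt n\}=o_\P(n^{-1/2}).
\]
Finally, apply the delta method to $(\P_n\dot\xi)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
The squared norm for a sum of kernels is the infimum, over decompositions, of the sum of the squared norms \cite{aronszajn}. Let $f$ be a nuisance function and let $F_l$ belong to the Hilbert space $\cH_l$ of $\kappa_l$. For the kernel \eqref{eq:mix} and any envelope, the choice $F=\sum_{l\le L}F_l-\wh f$ therefore gives
\begin{equation}\label{eq:approx}
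\|f-\wh f\|_{\lambda,\omega}^2\lesssim\Big\|f-\sum_{l\le L}F_l\Big\|^2+\lambda\Big\{1+\sum_{l\le L}(l+1)^2\|F_l\|_{\cH_l}^2\Big\}.
\end{equation}
By John's theorem, $E_l$ carries a Hilbert norm with $\|F\|_\infty\le\|F\|_{\cH_l}\le(\dim E_l)^{1/2}\|F\|_\infty$. Let $\kappa_l$ be its reproducing kernel. The first inequality shows that $\kappa_l(x,x)\le1$.

If $f_l\in E_l$ satisfies $\|f-f_l\|_\infty\lesssim2^{-la}$, put $F_l=f_l-f_{l-1}$ with $f_{-1}=0$. Then $\|F_l\|_{\cH_l}^2\lesssim2^{l(1-2a)}$. Taking $2^L\asymp n$ in \eqref{eq:approx} gives the bound $(n^{-2a}+n^{-1})\log^4n$. The last claim follows because $a_\pi+\min(a_\pi,a_\mu)>1/2$ implies $\min(a_\pi,1/2)+\min(a_\pi,a_\mu,1/2)>1/2$.
\end{proof}

\section{Proofs for results in Section \ref{sec:minimax}}

\subsection{The upper bounds in Theorem \ref{thm:minimax}}

By \eqref{eq:r}, $n_\chi\asymp nh^{d_1}=n^{1-rd_1/\gamma}\ge n^{2r}$. Set
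\[
\eta=\max\{n^{-1/d},\ (nh^{d_1})^{-1/d_2}\}.
\]
The second and third terms of \eqref{eq:r} give $\eta^t\le n^{-r}$. Condition \eqref{eq:thr} says exactly that both terms are strictly smaller than the first, and in that case $\eta^t\le n^{-r-c}$ for some $c>0$.

Choose $L$ with $2^{-L}\asymp\eta$. On each dyadic cube of side $2^{-l}$, let $f_l$ be the Taylor polynomial of $\pi$ of degree $\lceil\alpha\rceil-1$ at the center, and put $f_{-1}=0$. Let $F_l$ equal $f_l-f_{l-1}$ on the cubes of side $2^{-l}$ that meet $\{\chi=1\}$, and zero elsewhere. On $\{\chi=1\}$ we have $\sum_{l\le L}F_l=f_L$, which is within $O(\eta^\alpha)$ of $\pi$.

On each cube, $F_l$ is a polynomial of bounded degree with sup norm $O(2^{-l\alpha})$. The Hilbert space of the exponential kernel contains all polynomials, and norms on a finite-dimensional space are equivalent. Counting cubes gives
\[
\|F_l\|_{\cH_l}^2\lesssim(2^{ld_2}+h^{d_1}2^{ld})2^{-2l\alpha}\lesssim1+n_\chi\eta^{2\alpha}\qquad(0\le l\le L).
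\]
The second inequality holds because each of the two terms is monotone in $l$, so that it suffices to check $l=0$ and $l=L$. By \eqref{eq:approx}, and the same argument for $\mu_0$ and $\mu_1$,
\[
\epsilon_\pi\lesssim(\eta^\alpha+n_\chi^{-1/2})\log^2n,\qquad\epsilon_\mu\lesssim(\eta^\beta+n_\chi^{-1/2})\log^2n .
\]
Both $\eta$ and $1/n_\chi$ decay polynomially, so the bound in Theorem \ref{thm:main} is $O(\eta^t\log^4n)+o(n_\chi^{-1/2})$.

The rescaled local polynomial Gram matrix involves only $V$, whose density is bounded above and below. By Chebyshev's inequality for its entries, its smallest eigenvalue exceeds a positive constant outside an event of probability $O(1/n_\chi)$. That event contributes $O(1/n_\chi)$ to the risk after truncation, with any convention for singular matrices. On its complement, the weights reproduce polynomials and satisfy $|\ell_i|\lesssim\chi(X_i)/n_\chi$. Theorem \ref{thm:main} then gives
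\[
\E|\wt\tau(v_0)-\tau^\circ(v_0)|\lesssim\eta^t\log^4n+o(n_\chi^{-1/2}).
\]
Since $\E(\xi\mid V)=\tau(V)$ and $\V(\xi\mid V)$ is bounded, the oracle has risk $O(h^\gamma+n_\chi^{-1/2})=O(n^{-r})$. This proves the upper bounds in (a) and (b). \qed

\subsection{Two mixtures that are hard to distinguish}

We use Le Cam's bound in the following form \cite[Chapter 2]{tsybakov}. If a functional equals $\psi_+$ and $\psi_-$ on the supports of two priors, and the mixtures of the $n$-sample distributions are within total variation distance $1/2$, then the minimax absolute error is at least $|\psi_+-\psi_-|/8$.

Our priors match moments of cell probabilities, as in \cite{valiant,wuyang} and, for causal effects, \cite{zeng}. We permute a fixed list of cells rather than draw cells independently. This makes the effect in each block of cells nonrandom, which is what keeps $\tau$ smooth.

\medskip

When $\mu_0=0$, the effect conditional on $X$ is $k(\pi)\pi\mu_1$. Here $k(p)=\delta/w_\delta(p)$ for the CIE, a difference of two such functions for the CICE, and $k(p)=(1-p)/w_\delta(p)^2$ for the CIDE. In each case $k$ has no zero in $(0,1)$, and $pk(p)$ is not affine. For the CIE this is because $\delta\ne1$, and for the other two it is because $pk(p)$ vanishes at both $0$ and $1$. By analyticity we can fix $\pi_0\in(1/4,1/2)$ at which $k'$ and $(pk)''$ are both nonzero. Let $\varsigma$ be the sign of their product there.

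For small $\eta_\pi>0$, small $\eta_\mu\ge0$ and $s\in[0,1]$, consider binary $Y$ with
\begin{equation}\label{eq:path}
\pi=\pi_0+\eta_\pi s,\qquad\mu_0=0,\qquad\mu_1=\frac12+\frac{\varsigma\eta_\mu s}{\pi_0+\eta_\pi s}.
\end{equation}
Let $\Gamma(s)$ be the resulting effect. For an integer $K\ge2$ and $z$ on the complex unit circle, put
\[
y_z=K^{-2}+|1-z|^2\in(0,5],\qquad s_z=K^{-2}/y_z\in(0,1],\qquad\bar y=2+K^{-2}.
\]
Since $y_z=\bar y-z-z^{-1}$,
\begin{equation}\label{eq:match}
\sum_{z^K=1}y_z^j=\sum_{z^K=-1}y_z^j\qquad(0\le j<K),
\end{equation}
and for $j=1$ both sides equal $K\bar y$.

Take $n_0$ blocks, each made of $m$ cells, where $m$ is a multiple of $K$ and all cells are disjoint subsets of the covariate space. Block $i$ has a fixed probability $p_i$. The distribution of $X$ within each cell is fixed, and so is the distribution of $Z$ outside the blocks. Under the prior with sign $\pm$, independently in each block, we label the cells by the roots of $z^K=\pm1$. Each root is used $m/K$ times, in uniformly random order. A cell of block $i$ with label $z$ has probability $p_iy_z/(m\bar y)$, and follows \eqref{eq:path} with $s=s_z$.

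\begin{lemma}\label{lem:mix}
Suppose $\eta_\pi$ and $\eta_\mu$ are below a sufficiently small constant. Under each prior, the mean effect in every block is a nonrandom number $\psi_\pm$, and
\[
|\psi_+-\psi_-|\asymp K^{-3}\eta_\pi(\eta_\pi+\eta_\mu).
\]
If $\varrho=n\max_ip_i/m\le1/100$, the two $n$-sample mixtures are within total variation distance $8n_0m(50\varrho)^K$.
\end{lemma}

\begin{proof}
\emph{Separation.} Taylor expansion gives $\Gamma(s)=\Gamma_0+\Gamma_1s+\Gamma_2s^2+O\{\eta_\pi^2(\eta_\pi+\eta_\mu)s^3\}$, where
\[
\Gamma_2=\tfrac14(pk)''(\pi_0)\eta_\pi^2+\varsigma k'(\pi_0)\eta_\pi\eta_\mu,\qquad|\Gamma_2|\asymp\eta_\pi(\eta_\pi+\eta_\mu).
\]
Let $S_\pm=\sum_{z^K=\pm1}s_z$. Since $y_zs_z=K^{-2}$,
\[
\psi_\pm=\frac1{K\bar y}\sum_{z^K=\pm1}y_z\Gamma(s_z)=\Gamma_0+\frac{\Gamma_1}{K^2\bar y}+\frac{\Gamma_2\{1+O(\eta_\pi)\}S_\pm}{K^3\bar y}.
\]
A root of $z^{2K}=1$ that is $j\le K$ steps from $1$ has $|1-z|\ge2j/K$, so $s_z\le1/(1+4j^2)$. Even $j$ belong to the plus prior and odd $j$ to the minus prior. Hence $1\le S_+\le2$ and $S_-\le2/3$, which proves the first claim.

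\medskip

\emph{Distance.} First let the sample size be Poisson with mean $2n$. The blocks are then independent, and the counts of the three possible values of $(A,Y)$ in each cell are sufficient for the labels. In a cell of block $i$ with $y_z=y$, these counts are independent Poisson variables with means
\[
\varrho_i(c_qy+K^{-2}c_q'),\qquad q=1,2,3,\qquad\varrho_i=\frac{2np_i}{m\bar y}\le\varrho .
\]
Here $(c_q)$ is a probability vector, $\sum_qc_q'=0$ and $\sum_q|c_q'|\le1$, and these coefficients do not depend on the label or the prior.

The \emph{fingerprint} of a block records, for each nonzero count vector, how many cells have that vector. Given the fingerprint, the arrangement of the count vectors is uniform under both priors. So it suffices to compare fingerprints. Fingerprints add over cells and form a countable commutative monoid. Let $\mathcal A$ be its $\ell^1$ convolution algebra, and let $G(y)\in\mathcal A$ be the fingerprint distribution of one cell. The fingerprint distribution of the block is
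\[
G_\pm=\prod_{z^K=\pm1}G(y_z)^{m/K}.
\]

The Poisson formula extends $G$ to an entire $\mathcal A$-valued function. Separating the zero count vector from the others shows that, for complex $|y|\le1/(10\varrho)$,
\[
\|G(y)-1\|_{\mathcal A}\le(e^{\varrho|y|}-1)+e^{\varrho|y|}(e^{\varrho(|y|+1)}-1)\le e^{0.21}-1<\tfrac12 .
\]
Thus $\log G(y)$ is holomorphic on this disc with norm at most $1$. By Cauchy's estimate, its $j$th Taylor coefficient has norm at most $(10\varrho)^j$. Define
\[
\Xi=\frac mK\Big\{\sum_{z^K=1}\log G(y_z)-\sum_{z^K=-1}\log G(y_z)\Big\}.
\]
By \eqref{eq:match} the terms of degree below $K$ cancel, so
\[
\|\Xi\|_{\mathcal A}\le2m\sum_{j\ge K}(50\varrho)^j\le4m(50\varrho)^K .
\]
Since $G_+=G_-e^\Xi$ and $\|G_-\|_{\mathcal A}=1$, the total variation distance for one block is at most $\min\{1,(e^{\|\Xi\|_{\mathcal A}}-1)/2\}\le\|\Xi\|_{\mathcal A}$. We sum this over the $n_0$ blocks.

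Finally, the Poisson sample contains at least $n$ observations with probability at least $1/2$, independently of the parameters. On that event its first $n$ observations have the $n$-sample mixture distribution. Passing to a fixed sample size therefore at most doubles the distance.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

Take $\wh\pi=\pi_0$, $\wh\mu_0=0$ and $\wh\mu_1=1/2$. Use one block, of probability one, whose cells are the points $1,\dots,m$.

For (a), take $K=2$, $\eta_\pi=e_\pi$ and $\eta_\mu=e_\mu/4$. The choice $F=0$ gives $\epsilon_\pi\le e_\pi$ and $\epsilon_\mu\le e_\mu$. The distance in Lemma \ref{lem:mix} is $O(n^2/m)$, which is below $1/2$ for large even $m$. Le Cam's bound gives the claim.

For (b), take $\eta_\pi$ to be a small constant, $\eta_\mu=0$, $K=\lceil2\log_2n\rceil$ and $m=K\lceil100n/K\rceil$. The distance tends to zero, so every estimator has error at least a constant times $K^{-3}$ at one of these distributions. On the other hand, choosing $F=\wh\pi-\pi$ on the $m$ cells gives
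\[
\epsilon_\pi^2\le\lambda\eta_\pi^2(m/K)S_\pm\lesssim\lambda n/K=o(K^{-3}),
\]
while $\epsilon_\mu=0$ and $n^{-1/2}=o(K^{-3})$. \qed

\subsection{The lower bounds in Theorem \ref{thm:minimax}}

We give one construction for each term of \eqref{eq:r}. In all of them $V$ is uniform. Let $\phi$ be a smooth compactly supported function with $0\le\phi\le1$ and $\phi(0)=1$. For a width $h$ chosen below, write $\phi_h(v)=\phi\{(v-v_0)/h\}$. The letter $c$ denotes a sufficiently small constant.

\medskip

\emph{The first term.} Take $\pi=1/2$, $\mu_0=0$ and $\mu_1(x)=1/2+cx_d$, with binary $Y$. Under one hypothesis $U$ is uniform given $V$. Under the other, its conditional density is $1+ch^\gamma\phi_h(v)(2x_d-1)$, with $h=n^{-1/(2\gamma+d_1)}$. The first effect is constant. Since $k(1/2)\ne0$, the second differs from it by a small nonzero multiple of $h^\gamma\phi_h$, so it is $\gamma$-smooth. The $n$-sample Kullback--Leibler divergence is $O(c^2nh^{2\gamma+d_1})=O(c^2)$. Pinsker's inequality and Le Cam's bound give the lower bound $n^{-\gamma/(2\gamma+d_1)}$, with no logarithm.

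\medskip

\emph{Geometry for the other two terms.} Let $1/\eta$ be an integer, to be chosen of the order of a positive power of $n$. Put $K=\lceil2\log_2n\rceil$, $\eta_\pi=c\eta^\alpha$ and $\eta_\mu=c\eta^\beta$. Then Lemma \ref{lem:mix} gives
\[
|\psi_+-\psi_-|\asymp\eta^t/\log^3n .
\]
Divide $[0,1]^{d_2}$ into cubes of side $\eta$, and call the concentric cubes of side $\eta/2$ \emph{sites}. Reserve about half of the sites as background. From the others, form $2^{d_1}$ disjoint groups of $m\asymp\eta^{-d_2}$ sites, with $m$ a multiple of $K$.

In both constructions below, the parameter $s$ in \eqref{eq:path} is constant on each of a family of sets that carry the distribution of $X$ and are at mutual distance at least $\eta/2$. By mollification, it extends to a smooth function on $[0,1]^d$ with values in $[0,1]$ and $j$th derivatives of size $O(\eta^{-j})$. For small $c$, \eqref{eq:path} then defines an $\alpha$-smooth $\pi\in[1/4,3/4]$ and a $\beta$-smooth $\mu_1\in[0,1]$.

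\medskip

\emph{The second term.} Divide $[0,1]^{d_1}$ into $n_0=\eta^{-d_1}$ cubes of side $\eta$. Color them by the parities of their coordinate indices, and assign one group of sites to each of the $2^{d_1}$ colors. Each cube defines a block of probability $\eta^{d_1}$, whose cells are the products of that cube with the sites of its color. Within a cell, $X$ is uniform. Two cells either use different sites or use different cubes of the same color, so they have the required separation.

Under the two priors, $\tau$ is identically $\psi_+$ or identically $\psi_-$. Here $\varrho\asymp n\eta^d$, so we can choose $\eta\asymp n^{-1/d}$ with $\varrho\le1/100$. The distance between the mixtures is $O(n2^{-K})=o(1)$. This gives the lower bound $n^{-t/d}/\log^3n$ and proves (c).

\medskip

\emph{The third term.} Use a single block, whose cells are the products of $[0,1]^{d_1}$ with the sites in the first group, and let $h=\eta^{t/\gamma}$. Given $V=v$, an observation enters the block with probability $\phi_h(v)$. It then selects a cell labeled $z$ with probability $y_z/(m\bar y)$, and $U$ is uniform on that site. Otherwise $U$ is uniform on the background sites, where we use \eqref{eq:path} with a value $s_*$ such that $\Gamma(s_*)=\psi_-$. This value exists because $\psi_-$ is an average of values of the continuous function $\Gamma$.

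Under the minus prior, $\tau\equiv\psi_-$. Under the plus prior, $\tau=\psi_-+(\psi_+-\psi_-)\phi_h$, which is $\gamma$-smooth because $|\psi_+-\psi_-|=o(h^\gamma)$. Here $\varrho\asymp nh^{d_1}\eta^{d_2}$, so we can choose $\eta\asymp n^{-1/(d_2+td_1/\gamma)}$ with $\varrho\le1/100$. The distance is again $o(1)$, and we obtain the lower bound
\[
n^{-1/(d_2/t+d_1/\gamma)}/\log^3n .
\]

In all three constructions $X$ has a uniformly bounded density. The largest of the three bounds gives the lower bound in (a), and the first gives the lower bound in (b). If the inequality in \eqref{eq:thr} is strictly reversed, then $r<\gamma/(2\gamma+d_1)$, so (a) rules out the oracle rate. \qed

\end{document}
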